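# Optimal convergence estimates in probability for approximation from noisy evaluations at random points

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the approximation of a function in an $n$-dimensional space $V_n$ from $m$ noisy evaluations at independent random points, with confidence $1-\alpha$. The target and the offset of the noise are only square-integrable, and the fluctuations only have bounded conditional variance. In this setting the estimate of Migliorati, Nobile and Tempone contains a factor $1/\alpha$ and requires $m\gtrsim K\ln(m/\alpha)$, where $K$ is the supremum of the inverse Christoffel function. We show that the cost of confidence is governed by the $L^2$ Remez constant of $V_n$ for sets of measure of order $\ln(1/\alpha)/m$. We construct an estimator from least-squares fits on subsamples, and prove an error estimate under a stability condition that follows from $m\gtrsim K\ln(2n)$, whatever the value of $\alpha$. For every space and sampling density, the coefficient of the best approximation error is optimal among all methods with values in $V_n$, up to universal constants. So is the noise term whenever the Remez constant is bounded or $n\lesssim\ln(1/\alpha)$. We apply the results to polynomial spaces.

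**Keywords:** discrete least squares, noisy evaluations, Remez inequalities, large deviations, minimax lower bounds, polynomial approximation.

**MSC:** 41A10, 41A17, 41A25, 62G08, 62J05.

## 1 Introduction

Discrete least squares with random points is a standard way to approximate a function of a random variable with known distribution. Cohen, Davenport and Leviatan [9] showed that, after truncation, its expected error is close to the best $L^2$ approximation error once $m/\ln m$ exceeds a multiple of a quantity $K=K(V_n)$. In practice a single sample is drawn, so one wants the same conclusion with a prescribed probability $1-\alpha$.

Migliorati, Nobile and Tempone [17] proved such estimates for noise with nonzero mean. Their most general one contains a factor $1/\alpha$. They remove it by assuming bounded noise and using the best approximation error in $L^\infty$. An $L^\infty$ error also appears in the later analysis of Bartel [3]. For least squares itself the factor $1/\alpha$ is unavoidable, already for constant functions [7], so the estimator has to be modified.

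Robust estimators replace $1/\alpha$ by $L\approx\ln(1/\alpha)$. The closest result is due to Hsu and Sabato [11], who obtain the factor $1+CKL/m$ when $m\gtrsim KL\ln(2K)$. Sub-Gaussian bounds under moment-equivalence or small-ball assumptions are given in [10, 14, 19], and are extended to infinite variance in [20]. The bounds of [18] need no assumption on the design, but they scale with a uniform bound on the response rather than with the approximation error.

Our aim is to find the best possible estimate for each given space and sampling measure. We prove that the optimal coefficient of the squared best approximation error exceeds one by a quantity of order
$$\kappa(m)+R(t)-1,\qquad t\asymp L/m .$$
Here $\kappa(m)\le K/m$ does not depend on $\alpha$, and $R$ is the $L^2$ Remez constant of $V_n$. When $m\gtrsim KL$ this quantity is $O(KL/m)$, and it can be much smaller. The estimate also covers confidence levels with $KL\gg m$. For polynomial spaces it reaches $\alpha=e^{-cm}$.

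Section 2 describes the setting, the estimator and the earlier estimates. Section 3 contains the upper and lower bounds, and Section 4 treats polynomial spaces. The lemmas used in the upper bound are proved in Section 5. Section 6 lists what remains open.

## 2 Approximation with noisy evaluations at random points

Let $\mu$ be a probability measure with a density on $\Gamma\subseteq\mathbb R^d$, and let $\|\cdot\|$ be the norm of $L^2_\mu$. For $u\in L^2_\mu$ we observe
$$z_j=u(y_j)+\eta_j,\qquad j=1,\dots,m,$$
where the pairs $(y_j,\eta_j)$ are i.i.d. with law $\nu$, and $y_j\sim\mu$. The offset $\bar\eta(y):=\mathbb E(\eta|y)$ and the fluctuation $\tilde\eta:=\eta-\bar\eta(y)$ satisfy
$$\|\bar\eta\|<\infty,\qquad \mathbb E(\tilde\eta^2|y)\le\sigma^2. \tag{1}$$
This is the weakest noise model of [17]. We set $f:=u+\bar\eta$.

Let $V_n\subset L^2_\mu$ have orthonormal basis $\psi=(\psi_1,\dots,\psi_n)^\top$, which identifies $V_n$ with $\mathbb R^n$. Let $\Pi_n$ be the orthogonal projection onto $V_n$, and $e_n(u):=\|u-\Pi_nu\|$. We write $|\cdot|$ for the Euclidean norm, $|||\cdot|||$ for the spectral norm, and $T$ for truncation to $[-1,1]$. The letters $c,C$ denote positive universal constants. Throughout,
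$$0<\alpha\le1/4,\qquad L:=\lceil\ln(1/\alpha)\rceil\ge2,\qquad M:=\lfloor m/3\rfloor,\qquad k:=\lfloor m/12\rfloor .$$

Earlier analyses use $K:=\operatorname{ess\,sup}|\psi|^2$, which we allow to be infinite. We use instead
$$\omega(t):=\sup\Big\{\int_Av^2d\mu:\ v\in V_n,\ \|v\|=1,\ \mu(A)\le t\Big\},\qquad R(t):=\frac1{1-\omega(t)},$$
$$\kappa(m):=\inf_{\varphi:\Gamma\to\mathbb R^n}\Big\{|||\mathbb E(\psi-\varphi)(\psi-\varphi)^\top|||+\frac{\operatorname{ess\,sup}|\varphi|^2}{m}\Big\}.$$
Thus $R(t)$ is the best constant in the Remez inequality $\|v\|^2\le R(t)\int_{\Gamma\setminus A}v^2d\mu$ for $v\in V_n$ and $\mu(A)\le t$. We have
$$\omega(t)\le Kt,\qquad \tfrac14\min\{1,n/m\}\le\kappa(m)\le\min\{1,K/m\}. \tag{2}$$
For the upper bound on $\kappa$, take $\varphi=0$ or $\varphi=\psi$. For the lower bound, note that $\mathbb E|\varphi|^2\ge n/4$ if the spectral norm is at most $1/4$. Since $\mu$ has no atoms, we also have $\omega(it)\le i\,\omega(t)$ for integers $i\ge1$.

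Let $\mathbf G_k:=k^{-1}\sum_{j\le k}\psi(y_j)\psi(y_j)^\top$. Our stability condition is
$$\Pr\big(\mathbf G_k\text{ has at most }L\text{ eigenvalues smaller than }1/2\big)\ge1/2. \tag{S}$$
It becomes weaker as $\alpha$ decreases, and it holds automatically if $n\le L$. It also holds if
$$k\ge7K\ln(2n/L). \tag{3}$$
Indeed, [21, Lemmas 3.4 and 5.8] give $\mathbb E\operatorname{tr}e^{-\theta k\mathbf G_k}\le n\exp(-k(1-e^{-\theta K})/K)$ for $\theta>0$. Taking $\theta=(\ln2)/K$, the expected number of eigenvalues below $1/2$ is at most $ne^{-k/(7K)}\le L/2$.

### 2.1 Formulation of the estimator

We use the following theorem of Lugosi and Mendelson.

**Theorem A** ([15]). *For $1\le x\le cM$ there is an estimator $\hat\theta$, depending only on $x$ and its input, with the following property. Let the input consist of $M$ i.i.d. vectors with mean $\theta$ and covariance $\Sigma$, of which at most $2x$ have been altered arbitrarily. Then, with probability at least $1-e^{-x}$,*
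$$|\hat\theta-\theta|^2\le C\,(\operatorname{tr}\Sigma+x|||\Sigma|||)/M .$$

Split the data into three batches of size $M$, and set $N:=\lceil2Le^{50L}\rceil\le e^{51L}$ and $q:=6144L$.

*Step 1: least squares on subsamples.* Draw $N$ independent, uniformly distributed subsets $J$ of the first batch. For each, let $v_J\in V_n$ be a least-squares fit to the data in $J$. Let $E_J$ be spanned by the eigenvectors of $\mathbf S_J:=\sum_{j\in J}\psi(y_j)\psi(y_j)^\top$ with eigenvalue smaller than $k/2$. Let $\mathcal F$ be the union of those affine spaces $v_J+E_J$ with $\dim E_J\le33L$.

*Step 2: selection.* For $v,v'\in\mathcal F$, compute the numbers $(z_j-v(y_j))^2-(z_j-v'(y_j))^2$ on the second batch. Let $\Delta(v,v')$ be their sum after deleting the $q$ largest and the $q$ smallest. Let $w_1$ minimize over $\mathcal F$ the function
$$D(v):=\sup\big(\{0\}\cup\{\|v-v'\|:\ v'\in\mathcal F,\ \Delta(v,v')>0\}\big).$$
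If there is no minimizer, set $w_1=0$. Selection of this kind goes back to Le Cam and Birgé [4]. Robust comparisons of losses are used in [14, 19].

*Step 3: correction.* Fix $\varphi$ attaining $\kappa(m)$ within a factor $2$. Apply Theorem A with $x=2L$ to the vectors $(z_j-w_1(y_j))\varphi(y_j)$ of the third batch, and set $w:=w_1+\hat\theta^\top\psi\in V_n$.

The estimator depends on $V_n$, $\mu$ and $\alpha$. It uses no information on $u$ or on the noise.

### 2.2 Previous estimates in probability

Assume $m\ge CK\ln(m/\alpha)$. For a fixed value of its stability parameter, [17, Theorem 2] states that the least-squares fit satisfies, with probability at least $1-\alpha$,
$$\|u-w_{\rm LS}\|^2\le\Big(1+\frac{C}{\alpha\ln(m/\alpha)}\Big)e_n(u)^2+\frac C\alpha\Big(\frac{\sigma^2n}m+\|\bar\eta\|^2\Big). \tag{4}$$
For $m\ge CKL\ln(2K)$, the estimator of [11] satisfies with the same probability
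$$\|\Pi_nf-w_{\rm HS}\|^2\le C\,\frac{KL}m\,\big(e_n(f)^2+\sigma^2\big). \tag{5}$$
The benchmark for sub-Gaussian regression is $(\operatorname{tr}\Sigma+L|||\Sigma|||)/m$, where $\Sigma=\mathbb E\big((z-\Pi_nf)^2\psi\psi^\top\big)$; see [10]. For targets concentrated near a maximum of $|\psi|$, the ratio $|||\Sigma|||/e_n(f)^2$ approaches $K$ even without noise. As a coefficient of $e_n(f)^2$, this benchmark therefore gives $KL/m$ again.

## 3 Convergence estimates

### 3.1 Convergence estimates in probability

**Theorem 1.** *There are universal constants $C_1,C$ with the following property. Assume (1) and (S), let $t:=C_1L/m$, and suppose that $R(t)<\infty$. Then, with probability at least $1-\alpha$,*
$$\|\Pi_nf-w\|^2\le C\big(\kappa(m)+R(t)-1\big)e_n(f)^2+CR(t)\,\sigma^2\frac{n+L}m, \tag{6}$$
*and*
$$\|u-w\|^2\le\Big(1+C\big(\kappa(m)+R(t)-1\big)\Big)e_n(u)^2+CR(t)\Big(\sigma^2\frac{n+L}m+\|\bar\eta\|^2\Big). \tag{7}$$

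*Proof.* Write $R=R(t)$, $\omega=\omega(t)$, $\kappa=\kappa(m)$ and $\ell:=8q$. Since $R<\infty$, we have $t<1$, so $m>C_1L$. We take $C_1$ large enough that $\ell\le k$, $L/M\le t$, $kt/8\ge2\ell+122L$, and Theorem A applies with $x=2L$. Each step is analyzed conditionally on the preceding ones.

*Step 1.* By Lemma 1 in Section 5, except with probability $2e^{-2L}$ there is $v^\circ\in\mathcal F$ such that $g:=f-v^\circ$ satisfies
$$\|g\|^2\le C\big(e_n(f)^2+\sigma^2(n+L)/m\big). \tag{8}$$

*Step 2.* The differences $v-v^\circ$, for $v\in\mathcal F$, lie in at most $N$ linear spaces of dimension at most $34L$. Let $C_2$ be the constant of Lemma 4, and set
$$s_0^2:=C_2^2\sigma^2+2M\|g\|^2/L .$$
Except with probability $2e^{-2L}$, the conclusions of Lemmas 3 and 4 hold for all these spaces.

The variable $Y:=\sum_jT(g(y_j)/s_0)^2$ satisfies $\mathbb Ee^Y\le\exp(2M\|g\|^2/s_0^2)\le e^L$. Hence $Y\le3L=q/2048$, except with probability $e^{-2L}$. If $s_0=0$, then $g$ and $\tilde\eta$ vanish and we set $Y=0$.

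On these events we claim that
$$\Delta(v,v^\circ)>0\quad\text{for all }v\in\mathcal F\text{ with }\|v-v^\circ\|^2>\rho^2:=32R\ell s_0^2/k. \tag{9}$$
Let $b=v-v^\circ$. By Lemma 3, more than $\ell$ of the values $b(y_j)$ are nonzero. By continuity there is then $s>0$ with $\sum_jT(b(y_j)/s)^2=\ell$. At most $\ell$ of the values $|b(y_j)|$ exceed $s$, so Lemma 3 gives $\ell s^2\ge k\|b\|^2/(32R)$. Therefore $s>s_0$. Put
$$x_j:=b(y_j)/s,\qquad a_j:=T(x_j)\tilde\eta_j/s,\qquad c_j:=T(x_j)g(y_j)/s .$$
Lemma 4 gives $\sum T(a_j)\le q/32$ and $\sum T(a_j)^2\le q/32$. Since $|T(x\gamma)|\le|x||T(\gamma)|+T(\gamma)^2$ for $|x|\le1$, we also have
$$\sum_j|T(c_j)|\le\sqrt{\ell Y}+Y\le q/8 .$$
Thus $B:=\{j:|a_j|>1/4\text{ or }|c_j|>1/4\}$ has at most $q$ elements.

After division by $s^2$, the numbers defining $\Delta(v,v^\circ)$ are $x_j^2-2x_j\gamma_j$, where $\gamma_j=(g(y_j)+\tilde\eta_j)/s$. For $j\notin B$,
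$$x_j^2-2x_j\gamma_j\ \ge\ T(x_j)^2-2a_j-2c_j\ \in[-1,2].$$
This is an equality if $|x_j|\le1$. Otherwise it follows from $|\gamma_j|\le1/2$.

The trimmed sum is nondecreasing in each entry. We may therefore replace the entries outside $B$ by these lower bounds, and decrease those in $B$ below $-1$, so that they are deleted. At most $2q$ other entries are deleted, and each is at most $2$. Hence
$$s^{-2}\Delta(v,v^\circ)\ge(\ell-q)-2\Big(\frac q{32}+q\Big)-\frac q4-4q>0,$$
which proves (9).

Since $\Delta$ is antisymmetric, (9) gives $D(v^\circ)\le\rho$. It also gives $D(v)>\rho$ whenever $\|v-v^\circ\|>\rho$. The function $D$ is lower semicontinuous, so a minimizer $w_1$ exists and $\|w_1-v^\circ\|\le\rho$. With (8), the function $g_1:=f-w_1$ satisfies
$$\|g_1\|^2\le CR\big(e_n(f)^2+\sigma^2(n+L)/m\big). \tag{10}$$

*Step 3.* Let $t_0:=L/M$ and $A:=\{g_1^2>\|g_1\|^2/t_0\}$, so that $\mu(A)\le t_0$. Except with probability $e^{(e-1)L-4L}\le e^{-2L}$, at most $4L$ points of the third batch lie in $A$. The input of Step 3 then differs in at most $4L$ places from an i.i.d. sample of
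$$X:=(g_1\mathbb 1_{A^c}+\tilde\eta)\varphi .$$

For a unit vector $x$, write $\varphi_x=x^\top\varphi$ and $\psi_x=x^\top\psi$. We have $\|\varphi_x-\psi_x\|^2\le2\kappa$, and hence $\|\varphi_x\|^2\le6$. Moreover,
$$\big|x^\top\big(\mathbb EX-\mathbb E(g_1\psi)\big)\big|=\Big|\int_{A^c}g_1(\varphi_x-\psi_x)\,d\mu-\int_Ag_1\psi_x\,d\mu\Big|\le(\sqrt{2\kappa}+\sqrt\omega)\|g_1\|.$$
If $g_1\neq0$, the weight $t_0g_1^2\mathbb 1_{A^c}/\|g_1\|^2$ takes values in $[0,1]$ and has integral at most $t_0$. As $\mu$ has no atoms, its integral against $\varphi_x^2$ is at most
$$\sup_{\mu(A')\le t_0}\int_{A'}\varphi_x^2d\mu\le4\kappa+2\omega .$$
Consequently
$$\mathbb E(x^\top X)^2\le(4\kappa+2\omega)\|g_1\|^2/t_0+6\sigma^2,\qquad \mathbb E|X|^2\le2m\kappa\|g_1\|^2+6n\sigma^2 .$$
The vector $\mathbb E(g_1\psi)$ consists of the coefficients of $\Pi_nf-w_1$. Theorem A therefore gives, except with probability $e^{-2L}$,
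$$\|\Pi_nf-w\|^2\le C(\kappa+\omega)\|g_1\|^2+C\sigma^2(n+L)/m .$$

Insert (10), and use $\kappa+\omega\le2$, $\omega R=R-1$ and $\kappa R\le\kappa+R-1$. This yields (6). The total failure probability is at most $7e^{-2L}\le\alpha$. Finally, (7) follows from
$$\|u-w\|^2\le e_n(u)^2+2\|\bar\eta\|^2+2\|\Pi_nf-w\|^2$$
and $e_n(f)\le e_n(u)+\|\bar\eta\|$. ∎

Combining Theorem 1 with (2) and (3) gives a statement in terms of $K$ alone.

**Corollary 1.** *Assume (1) and $m\ge CK\ln(n/\alpha)$. Then, with probability at least $1-\alpha$,*
$$\|u-w\|^2\le\Big(1+C\frac{KL}m\Big)e_n(u)^2+C\Big(\sigma^2\frac{n+L}m+\|\bar\eta\|^2\Big).$$

Up to its numerical constant, this condition is implied by that of (4). The factor $1/\alpha$ is removed from every term, and no boundedness of the target or the noise is needed. Compared with (5), the product $L\ln K$ in the condition becomes $L+\ln n$, and $KL$ in the noise term becomes $n+L$.

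### 3.2 Optimality of the estimates

By a *method* we mean any measurable, possibly randomized, map from the data to $V_n$. It may depend on $\mu$ and $\alpha$. We define two optimal constants:

- $\mathcal C(m,\alpha)$ is the infimum of all $a$ for which some method satisfies $\Pr(\|u-w\|^2\le a\,e_n(u)^2)\ge1-\alpha$ for every $u\in L^2_\mu$, without noise.
- $\mathcal B(m,\alpha)$ is the infimum of all $a$ for which some method satisfies $\Pr(\|u-w\|^2\le a)\ge1-\alpha$ for every $u\in V_n$, with independent standard Gaussian noise.

The next proof uses the two-point and hypercube methods of Le Cam and Assouad; see [22].

**Theorem 2.** *For every $V_n$, every $\mu$ and every $m\ge L$, with $t':=L/(64m)$,*
$$\mathcal C(m,\alpha)\ge\max\{R(t'),\,1+c\,\kappa(m)\},\qquad \mathcal B(m,\alpha)\ge c\,\frac{n+LR(t')}m .$$

*Proof.* Note that $2\alpha\le4\alpha(1-\alpha)\le e^{-L/7}$. Indeed, the middle term is at most $3/4$ if $L=2$, and at most $4e^{1-L}$ if $L\ge3$.

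*The terms containing $R$.* Let $v\in V_n$ with $\|v\|=1$, let $\mu(A)\le t'$, and suppose $a:=\int_Av^2d\mu>0$. An admissible method must return $0$ for $u=0$ with probability at least $1-\alpha$. The sample misses $A$ with probability at least $(1-t')^m>2\alpha$. Hence the method returns $0$ for $u=v\mathbb 1_A$ with probability greater than $\alpha$. For this target, $\|u\|^2=a$ and $e_n(u)^2\le\|u-av\|^2=a(1-a)$. Thus $\mathcal C\ge1/(1-a)$, and so $\mathcal C\ge R(t')$.

With Gaussian noise, take $u=\pm\theta v$, where $\theta^2(1-a)\le2t'$. The Hellinger affinity of one observation is $\int e^{-\theta^2v^2/2}d\mu\ge1-2t'$. The squared affinity of the sample is therefore at least $e^{-L/8}>4\alpha(1-\alpha)$, and the total variation distance is less than $1-2\alpha$. Every test of the sign errs with probability greater than $\alpha$ under one of the two hypotheses. Hence $\mathcal B\ge\theta^2$, which gives $\mathcal B\ge2t'R(t')$.

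*The term $\kappa(m)$.* Consider
$$\int\Big[(\psi-\varphi)^\top\mathbf B(\psi-\varphi)+\frac sm|\varphi|^2\Big]d\mu,$$
where $\mathbf B\succeq0$ has trace one and $s$ is a bounded probability density with respect to $\mu$. Its supremum over $(\mathbf B,s)$ is the expression minimized in $\kappa(m)$.

Apply Sion's minimax theorem, with $\varphi$ in the convex, weakly compact set $\{|\varphi|\le|\psi|\}\subset L^2_\mu(\Gamma;\mathbb R^n)$. It gives $(\mathbf B,s)$ for which the minimum over $\varphi$ is at least $\kappa(m)/2$. Rotate the basis so that $\mathbf B=\operatorname{diag}(\beta_i)$, and test with $\varphi_i=m\beta_i\psi_i/(m\beta_i+s)$, where $0/0=0$. We obtain
$$H:=\sum_i\beta_iD_i\ge\frac{\kappa(m)}2,\qquad b_i:=\frac{s\,\psi_i}{m\beta_i+s},\qquad D_i:=\int b_i\psi_i\,d\mu .$$
Replacing $s$ by $s+1$ can only increase $H$. We may thus assume $s\ge1$, $\int s\,d\mu=2$ and $D_i>0$. Pointwise,
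$$b_i^2\le b_i\psi_i,\qquad m\beta_ib_i^2/s\le b_i\psi_i. \tag{11}$$

Take the random target
$$u=u_0+\sqrt s\,\xi,\qquad u_0:=\frac1{10}\sum_i\epsilon_i\sqrt{\beta_i/D_i}\;b_i .$$
Here the $\epsilon_i$ are independent random signs, and $\xi$ takes independent standard Gaussian values on the cells of a finite partition of $\Gamma$, each of measure at most $\delta$. By (11), $\mathbb E\|u\|^2\le3$. By Cauchy–Schwarz on each cell, $\mathbb E\|\Pi_n(\sqrt s\,\xi)\|^2\le n\delta\sup s$. Choose $\delta$ so small that each of the following events has probability at most $0.01$:

- two sample points share a cell;
- $\|\Pi_n(\sqrt s\,\xi)\|^2>H/4000$.

Given the signs and given points in distinct cells, the observations are independent Gaussians with variances $s(y_j)$. By (11), flipping $\epsilon_i$ produces a Kullback–Leibler divergence whose mean over the points is at most $1/50$. By Pinsker's inequality, the law of the data changes by at most $0.11$ in total variation.

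The flip changes $\langle u_0,\psi_i\rangle$ by $\sqrt{\beta_iD_i}/5$. Hence, for any method, the event
$$A_i:=\{|\langle w-u_0,\psi_i\rangle|\ge\sqrt{\beta_iD_i}/10\}$$
has probability at least $0.445$. The variable $\sum_i\beta_iD_i\mathbb 1_{A_i}$ lies in $[0,H]$ and has mean at least $0.445H$, so it is at least $H/10$ with probability at least $1/3$. On that event $\|w-\Pi_nu_0\|^2\ge H/1000$.

Consequently, with probability at least $1/3-0.01-0.03>1/4$,
$$\|w-\Pi_nu\|^2\ge H/4000\quad\text{and}\quad e_n(u)^2\le100 .$$
By Fubini's theorem the same holds for some fixed $u$. This proves $\mathcal C\ge1+c\,\kappa(m)$.

Finally, apply the same sign-flipping argument to $u=(10\sqrt m)^{-1}\sum_i\epsilon_i\psi_i$ with standard Gaussian noise. It gives $\mathcal B\ge n/(1000m)$. ∎

**Corollary 2.** *Under (S), for $m\ge L$,*
$$c\big(\kappa(m)+R(L/(64m))-1\big)\le\mathcal C(m,\alpha)-1\le C\big(\kappa(m)+R(C_1L/m)-1\big).$$
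*If in addition $\omega(C_1L/m)\le1/2$, then, with universal implied constants,*
$$\mathcal C(m,\alpha)-1\asymp\kappa(m)+\omega(L/m),\qquad \mathcal B(m,\alpha)\asymp\frac{n+L}m .$$

*Proof.* Combine Theorems 1 and 2. For the second statement, use $\omega(it)\le i\,\omega(t)$, and $\omega\le R-1\le2\omega$ when $\omega\le1/2$. ∎

## 4 The case of polynomial approximation

Let $V_n=\mathbb P_\Lambda$ be spanned by the tensorized orthonormal polynomials on $[-1,1]^d$ with multi-indices in $\Lambda$, so that $n=\#\Lambda$. For downward closed $\Lambda$, one has $K\le n^2$ with the uniform density and $K\le n^{\ln3/\ln2}$ with the arcsine density [8]. Corollary 1 then applies directly. We give two results that go beyond bounds in terms of $K$.

**Theorem 3.** *Let $\mu$ be uniform, and let all indices in $\Lambda$ have total degree at most $p$. There is $C_p$, independent of $d$, such that under (1) and $m\ge C_p(n\ln(2n)+L)$, with probability at least $1-\alpha$,*
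$$\|u-w\|^2\le\Big(1+C_p\frac{n+L\ln^{2p}(m/L)}m\Big)e_n(u)^2+C\Big(\sigma^2\frac{n+L}m+\|\bar\eta\|^2\Big).$$

*Proof.* The square of the normalized Legendre polynomial of degree $i$ is at most $2i+1\le3^i$. Hence $K\le3^pn$, and (3) holds.

For log-concave $\mu$, polynomials of degree at most $p$ satisfy $\|v\|_{L^s_\mu}\le(Cs)^p\|v\|$ for $s\ge2$ [6]. Hölder's inequality with $s=2\ln(e/t)$ gives $\omega(t)\le C_p'\,t\ln^{2p}(e/t)$. This is at most $1/2$ at $t=C_1L/m$ if $C_p$ is large enough. Apply (7). ∎

For these spaces, (4) and (5) require $m\gtrsim nL$. In Theorem 3 the dimension and the confidence enter additively, both in the condition and in the error.

**Theorem 4.** *Let $V_n$ consist of the polynomials of degree less than $n$ on $[-1,1]$, with $n\ge2$, and let $m\ge C(K\ln(2n)+L)$. Then*
$$\ln\mathcal C(m,\alpha)\asymp\begin{cases}\min\{n^2L/m,\ n\sqrt{L/m}\}&\text{for the uniform density }(K=n^2),\\ nL/m&\text{for the arcsine density }(K=2n-1).\end{cases}$$

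*Proof.* Let $\gamma(t)$ be $\min\{n^2t,n\sqrt t\}$ in the first case and $nt$ in the second. Theorems 1 and 2 give
$$\ln R(L/(64m))\le\ln\mathcal C(m,\alpha)\le C\big(K/m+\ln R(C_1L/m)\big).$$
Since $K/m\le C\gamma(L/m)$, it suffices to prove $\ln R(t)\asymp\gamma(t)$ for $t\le1/8$.

If $Kt\le1/2$, the upper bound follows from (2). Otherwise, let $\mu(A)\le t$. Outside a set of measure at most $2t$ we have $v^2\le t^{-1}\int_{A^c}v^2d\mu$. The algebraic and trigonometric Remez inequalities [5, Section 5.1] state that such a bound extends to $[-1,1]$ at the cost of a factor $e^{Cn\sqrt t}$ and $e^{Cnt}$, respectively. Integrating over $A$ gives $R(t)\le1+e^{C\gamma(t)}$.

For the lower bound, let $p_n$ be the reproducing kernel of $V_n$ at $1$, normalized in $L^2_\mu$. Then $p_n(1)=\|p_n\|_\infty=\sqrt K$. By Markov's polynomial inequality, $p_n\ge\sqrt K/2$ on $[1-1/(2n^2),1]$, an interval of measure of order $1/K$. Hence $\omega(t)\ge c\min\{Kt,1\}$.

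Now let $A=[1-2a,1]$ have measure $t$. If $n^2a<2$, then $Kt\le C$ and the preceding bound suffices. Otherwise $n\sqrt a\asymp\gamma(t)$. Multiply $p_{\lceil n/2\rceil}$ by the Chebyshev polynomial of degree $\lfloor n/2\rfloor$ for the interval $[-1,1-2a]$. The latter is bounded by $1$ on $A^c$ and is at least $\frac12e^{cn\sqrt a}$ on $[1-a,1]$. The product $v\in V_n$ satisfies $\int_{A^c}v^2d\mu\le1$ and $\int_Av^2d\mu\ge ce^{c\gamma(t)}$. Thus $R(t)\ge1+ce^{c\gamma(t)}$. ∎

## 5 Intermediate results

In this section the indices refer to a single batch of size $M\ge64$. Note that $M/5\le k\le M/4$.

The first lemma converts the constant-probability condition (S) into a statement of high probability. Its proof uses a sequential entropy coupling, in the manner of Marton [16].

**Lemma 1.** *Assume (1) and (S). With probability at least $1-2e^{-2L}$, one of the subsets $J$ of Step 1 satisfies $\dim E_J\le33L$ and*
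$$\operatorname{dist}(\Pi_nf,\,v_J+E_J)^2\le C\big(e_n(f)^2+\sigma^2(n+L)/m\big).$$

*Proof.* Let $g:=f-\Pi_nf$. Call $J$ *good* if
$$\dim E_J\le33L,\qquad\sum_{j\in J}g(y_j)^2\le8M\|g\|^2,\qquad\Big|\sum_{j\in J}\tilde\eta_j\psi(y_j)\Big|^2\le16M\sigma^2(n+2L).$$
The normal equations give $\mathbf S_J(v_J-\Pi_nf)=\sum_{J}(g(y_j)+\tilde\eta_j)\psi(y_j)$. By the singular value decomposition of the design matrix, the component of $v_J-\Pi_nf$ orthogonal to $E_J$ has norm at most
$$\Big(\frac2k\sum_Jg(y_j)^2\Big)^{1/2}+\frac2k\Big|\sum_J\tilde\eta_j\psi(y_j)\Big| .$$
Hence a good subset satisfies the conclusion.

Let $\mathcal E$ be the event that the fraction of good subsets is less than $e^{-50L}$. Outside $\mathcal E$, all $N$ draws fail with probability at most $e^{-2L}$. It remains to show that $\Pr(\mathcal E)\le e^{-2L}$.

Suppose otherwise, and let $Q$ be the law of the batch conditioned on $\mathcal E$. Let $\varrho_j$ be the density, with respect to $\nu$, of the $j$th observation under $Q$ given the previous ones. With $\phi(s):=s\ln s-s+1$, the chain rule for relative entropy gives
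$$\sum_j\mathbb E_Q\int\phi(\varrho_j)\,d\nu=\ln\frac1{\Pr(\mathcal E)}\le2L. \tag{12}$$

*The coupling.* Generate the batch sequentially under $Q$. Put $j$ in $J$ with probability $a(\varrho_j(y_j,\eta_j))$, where $a(s):=\min\{1,1/(2s)\}$. Given the past, a retained observation has the subprobability law $\min\{\varrho_j,\frac12\}\,\nu$.

Set $p_j:=\int(\frac12-\varrho_j)_+d\nu$. If $j$ is not retained, then with probability $p_j/(\frac12+p_j)$ generate a fictitious observation with law $p_j^{-1}(\frac12-\varrho_j)_+\nu$. Whatever the past, step $j$ now produces a retained or fictitious observation with subprobability law $\nu/2$. The observations produced are therefore an i.i.d. sample from $\nu$, of independent binomial size with parameters $M$ and $1/2$.

We use the inequalities
$$(\tfrac12-s)_+\le\phi(s),\qquad s\,(2a(s)-1)^2\le6\phi(s). \tag{13}$$
The first follows from the tangent to $\phi$ at $1/2$, and the second from $\phi(s)\ge(\sqrt s-1)^2$. In particular $\mathbb E\sum_jp_j\le2L$.

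*The coupled subset is good with probability at least $1/4$.* By Chebyshev's and Markov's inequalities, each of the following fails with probability at most $1/16$:

- at least $k$ observations are produced;
- at most $32L$ of them are fictitious;
- $\sum_Jg(y_j)^2\le8M\|g\|^2$.

Given the past, the vector $\mathbb 1_{j\in J}\,\tilde\eta_j\psi(y_j)$ has second moment at most $n\sigma^2/2$. Its conditional mean is $-\int\tilde\eta\psi\,(\frac12-\varrho_j)_+d\nu$, whose norm is at most $\sigma\sqrt{p_j/2}$. Separating the martingale from the drift gives
$$\mathbb E\Big|\sum_J\tilde\eta_j\psi(y_j)\Big|^2\le M\sigma^2(n+2L).$$
So the last requirement in the definition of a good subset also fails with probability at most $1/16$.

Apply (S) to the first $k$ observations produced. Removing a fictitious observation is a rank-one change, and creates at most one more eigenvalue below $k/2$. Adding observations creates none. Thus $J$ is good with probability at least $\frac12-\frac4{16}=\frac14$.

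*Change of measure.* Let $P$ be the joint law of the batch and $J$, and let $P':=Q\otimes U$, with $U$ uniform on subsets. The relative entropy of a Bernoulli law of parameter $a$ with respect to the fair one is at most $(2a-1)^2$. Hence $\mathrm{KL}(P\|P')\le12L$, by (12) and (13).

For any event $G$ we have $\mathrm{KL}(P\|P')\ge P(G)\ln(1/P'(G))-\ln2$. Therefore
$$P'(J\text{ is good})\ge e^{-4(12L+\ln2)}\ge e^{-50L}.$$
This contradicts $Q(\mathcal E)=1$. ∎

### 5.1 Large deviation estimates on subspaces of small dimension

Let $E\subset V_n$ have dimension at most $r$, and let $\ell$ be an integer with $1\le r\le\ell\le k$. Define the leverages
$$h_j(J):=\sup_{b\in E}\frac{b(y_j)^2}{\sum_{i\in J\cup\{j\}}b(y_i)^2}\in[0,1],\qquad h_j:=h_j(\{1,\dots,j-1\}),$$
with $0/0=0$. The next lemma uses the backward martingale argument of [1].

**Lemma 2.** *If $y_1,\dots,y_{2k}$ are exchangeable, then $\mathbb E\exp\big(\sum_{k<j\le2k}h_j\big)\le e^{2r}$.*

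*Proof.* The numbers $h_i(\{1,\dots,j\})$, $i\le j$, are the diagonal entries of an orthogonal projection of rank at most $r$. Condition on the multiset $\{y_1,\dots,y_j\}$ and on all later points. Then $h_{j+1},\dots,h_{2k}$ are determined, and $h_j$ has mean at most $r/j$. So $e^{h_j}$ has conditional mean at most $e^{2r/j}$. Iterate, and use $\sum_{k<j\le2k}1/j\le1$. ∎

A uniformly random subset of $\{1,\dots,M\}$ of size $2k$ avoids any given set of at most $\ell$ indices with probability at least
$$\big((M-3k)/M\big)^\ell\ge4^{-\ell}. \tag{14}$$
We use this in place of a union bound over deleted sets, a device known in percolation theory [2]. For earlier bounds on Gramians through truncated second moments, see [23].

**Lemma 3.** *Let $y_1,\dots,y_M$ be i.i.d. with law $\mu$, and let $t>0$ with $R(t)<\infty$. Except with probability $2\cdot4^\ell e^{2r-kt/8}$,*
$$\sum_{j\notin I}b(y_j)^2\ge\frac{k\|b\|^2}{32R(t)}\qquad\text{for all }b\in E\text{ and all }I\text{ with }\#I\le\ell .$$

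*Proof.* Set $\tau:=1/(tR(t))$. If $b\in E$ and $\|b\|\ge1$, then
$$\int\min\{b^2/\tau,1\}\,d\mu\ge t. \tag{15}$$
This is clear if $\mu(b^2>\tau)\ge t$. Otherwise it is the Remez inequality for the set $\{b^2>\tau\}$.

Fix $x\in E$ with $\|x\|=1$. Let $\rho_j$ be the minimum of $\sum_{i\le j}b(y_i)^2$ over $b\in E$ with $\langle b,x\rangle=1$, and let $b_j$ be the minimizer of least norm. Then $\|b_j\|\ge1$. With $d:=b_j-b_{j-1}$, the optimality of $b_{j-1}$ gives
$$\rho_j-\rho_{j-1}=\big(b_{j-1}(y_j)+d(y_j)\big)^2+\sum_{i<j}d(y_i)^2\ge(1-h_j)\,b_{j-1}(y_j)^2 .$$
For the inequality, use $h_j\sum_{i<j}d(y_i)^2\ge(1-h_j)d(y_j)^2$ and minimize over $d(y_j)$. Thus
$$\rho_{2k}\ge\tau\sum_{k<j\le2k}(W_j-h_j),\qquad W_j:=\min\{b_{j-1}(y_j)^2/\tau,1\}.$$

By (15), $\mathbb E(e^{-W_j}|y_1,\dots,y_{j-1})\le e^{-t/2}$. Hence $\sum W_j\ge kt/4$, except with probability $e^{-kt/4}$. By Lemma 2, $\sum h_j\le kt/8$, except with probability $e^{2r-kt/8}$; this event does not depend on $x$. On both events, $\rho_{2k}\ge k/(8R(t))$.

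Let $x$ range over a $1$-net of the unit sphere of $E$ with at most $3^r$ points. Every unit $b\in E$ has $\langle b,x\rangle\ge1/2$ for some $x$ in the net. So, except with probability $2e^{2r-kt/8}$,
$$\sum_{j\le2k}b(y_j)^2\ge\frac{k\|b\|^2}{32R(t)}\qquad\text{for all }b\in E. \tag{16}$$

If the conclusion of the lemma fails, then by (14) the inequality (16) fails for a random subsample of size $2k$ with conditional probability at least $4^{-\ell}$. That subsample is itself i.i.d., and the result follows. ∎

For the noise we use symmetrization, the contraction principle [13], and the following consequence of [12, Theorem 1.1]. Let $Z=\sup_a\sum_jF_{a,j}(X_j)$, where the class is countable, the $X_j$ are independent, and the summands are centered and bounded by $2$. Let $V:=\sup_a\sum_j\operatorname{Var}F_{a,j}(X_j)$. Then for every $\lambda>0$ there is $C_\lambda$, depending only on $\lambda$, such that
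$$\ln\mathbb Ee^{\lambda Z}\le C_\lambda(\mathbb EZ+V). \tag{17}$$
By continuity, the suprema below may be taken over countable sets.

**Lemma 4.** *There is a universal constant $C_2$ with the following property. Fix $y_1,\dots,y_M$, and let the $\tilde\eta_j$ be independent and centered, with variances at most $\sigma^2$. Except with probability $4e^{-\ell}$,*
$$\sum_jF\big(T(b(y_j))\,\tilde\eta_j/s\big)\le\ell/256$$
*for both $F=T$ and $F=T(\cdot)^2$, all $s>C_2\sigma$, and all $b$ in $\mathcal X:=\{b\in E:\sum_jT(b(y_j))^2\le\ell\}$.*

*Proof.* We may assume $\sigma>0$.

*Most subsets have small total leverage.* Put $\Phi(J):=\sum_{j\notin J}h_j(J)$, which is nonincreasing in $J$. Order the points uniformly at random, let $J_i$ consist of the first $i$, and let $h_i$ be the leverage of the $i$th point in this order. Then $\mathbb E(h_i|\text{past})\ge\Phi(J_{i-1})/M$. Since $e^{-h}\le1-h/2$ on $[0,1]$,
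$$\mathbb E\exp\sum_{k<i\le2k}\Big(\frac{\Phi(J_{i-1})}{2M}-h_i\Big)\le1 .$$
Lemma 2, Cauchy–Schwarz and $k\ge M/5$ now give $\mathbb Ee^{\Phi(J_{2k})/20}\le e^r$. Call a set $J$ of size $2k$ *regular* if $\Phi(J)\le80\ell$. A random such set fails to be regular with probability at most $e^{-3\ell}\le4^{-\ell}/2$.

*A bound for each regular subset.* Fix $F$ and a regular $J$. Write $a_j:=T(b(y_j))\tilde\eta_j/s$, and define
$$\mathcal X_J:=\Big\{b\in\mathcal X:\sum_{j\in J}b(y_j)^2\le\ell\Big\},\qquad Z_J:=\sup_{b\in\mathcal X_J,\ s>C_2\sigma}\ \sum_j\big(F(a_j)-\mathbb EF(a_j)\big).$$
We have $\mathbb Ea_j=0$ and $|T(a)-a|\le a^2$. Therefore, for all $b\in\mathcal X$,
$$\sum_j|\mathbb EF(a_j)|\le\ell/C_2^2,\qquad\sum_j\operatorname{Var}F(a_j)\le\ell/C_2^2. \tag{18}$$
As $F$ is $2$-Lipschitz, symmetrization and contraction with random signs $\epsilon_j$ give
$$\mathbb EZ_J\le\frac4{C_2\sigma}\,\mathbb E\sup_{b\in\mathcal X_J}\sum_j\epsilon_j\tilde\eta_jT(b(y_j)).$$

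At most $160\ell$ indices $j\notin J$ have $h_j(J)>1/2$. They contribute at most $160\ell\sigma$ to the last expectation. For the other indices, remove $T$ by contraction. With respect to the Euclidean seminorm $(\sum_Jb(y_i)^2)^{1/2}$, evaluation at $y_j$ has squared norm $h_j(J)$ if $j\in J$, and at most $2h_j(J)$ for the remaining $j\notin J$. These squared norms sum to at most $r+160\ell$. So the other indices contribute at most $\sigma\sqrt{\ell(r+160\ell)}\le13\ell\sigma$.

It follows that $\mathbb EZ_J\le700\ell/C_2$. Apply (17) with $\lambda=2048$, and take $C_2\ge23$ large enough that its right-hand side is at most $\ell$. Then
$$\Pr(Z_J>\ell/512)\le e^{-3\ell}. \tag{19}$$

*Conclusion.* Suppose the assertion fails for this $F$ and some $b,s$. At most $\ell$ indices have $|b(y_j)|>1$. If $J$ avoids them, then $b\in\mathcal X_J$, and $Z_J>\ell/512$ by (18). By (14), a random $J$ is regular and avoids these indices with probability at least $4^{-\ell}/2$.

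Fubini's theorem and (19) bound the failure probability by $2\cdot4^\ell e^{-3\ell}\le2e^{-\ell}$. Summing over the two choices of $F$ completes the proof. ∎

## 6 Conclusions

Under condition (S), we have determined the best coefficient of $e_n(u)^2$ that can be guaranteed with probability $1-\alpha$, for every space and sampling density. The upper and lower bounds on its excess over one differ only by universal constants, in front of the bound and in the argument of $R$. The same estimator handles noise with only a bounded conditional variance, and attains the optimal Gaussian noise rate when $R$ is bounded or $n\lesssim L$.

Three questions remain open. When $R$ is large and $n\gg L$, the upper bound $R(n+L)/m$ on the noise term exceeds the lower bound $(n+RL)/m$. Condition (S) is sufficient, and we do not claim that it is necessary. Finally, our constants are large, and the estimator needs $\alpha^{-O(1)}$ least-squares fits followed by a nonconvex selection. We do not know an efficient method with the same guarantee.
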